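# Safe Reinforcement Learning at Every History of a Partially Observable System

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Chen, Varga and Hu asked whether polynomially many episodes of an undercomplete partially observable system suffice to learn a controller that is safe and near-optimal *at every history*. We show that undercompleteness is not enough. Even when every latent state is easy to reach, $2^{\Omega(H)}$ episodes can be necessary at horizon $H$.

Our main theorem gives a positive answer under two further conditions. Nonzero parameters must be bounded away from zero, and the sensor must be locally undercomplete, as every undercomplete sensor without zeros is. Then $\mathrm{poly}/\epsilon^2$ episodes determine the likelihood of *every* trajectory within a factor $e^{\pm\epsilon}$. No rank or mixing condition is placed on the transitions, and the latent states may be unidentifiable. The sample size is therefore independent of the risk level, and the almost surely safe policies are learned exactly. Dropping either condition, or reachability, makes the problem exponentially hard.

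If the agent may stop, undercompleteness and safe reachability alone give $\epsilon$-safety at every history throughout learning. Both positive results allow infinite observation and action spaces.

## 1 Introduction

A safety requirement usually concerns the situation at hand: given everything seen so far, the risk of the next few steps must be small. Learning theory for partially observable Markov decision processes (POMDPs) mostly provides models that are accurate on average. Such a model can be entirely wrong after an unusual sequence of readings. It also says nothing about an accident whose probability is below the statistical error.

Cheng, Chen, Varga and Hu [1] made the stronger requirement their central question. Their Eq. (11) asks for near-optimal value and bounded risk at all histories simultaneously. Their bound is polynomial in the dimension of a feature map of histories in which predictions are linear, but that dimension is not bounded in terms of the system. This leaves the following question.

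> *Can a number of episodes polynomial in the size of the system give a guarantee at every history?*

> *Not under undercompleteness alone. It can if the states are reachable and the zeros of the system are well behaved, even when the states cannot be identified.*

**Related work.** Undercomplete POMDPs and stable predictive state representations (PSRs) can be learned with polynomially many episodes [2–5]. The guarantees concern expected value or total variation, as do the confidence bounds of [6]. Spectral learning controls joint laws and average prediction error under rank conditions [7]. Tensor methods recover the parameters themselves [8, 9]. With a lower bound on nonzero parameters this yields accuracy at every history, but it requires transitions of full rank. Such a lower bound is standard in the verification of fully observed chains [10].

On the safety side, shields for POMDPs assume a known transition graph [11], and planning with constraints at every history assumes a known model [12]. Zaccaria et al. [13] give finite-time guarantees for unknown constrained POMDPs. They assume filter stability, constrain an expectation, average over iterates, and leave safe exploration open.

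We use several existing tools: link functions [14], kernel embeddings of PSRs [15], telescoping of observable operators [7], and exploration by barycentric spanners [16, 17]. Our main argument combines the three-view structure behind tensor methods with Williams' comparison of the products $XY$ and $YX$ in symbolic dynamics [18].

The contributions are:

- a rigidity theorem, by which approximate agreement on three consecutive observations forces multiplicative agreement on all trajectories (Theorem 1);
- a polynomial solution of the every-history problem with relative error, which covers arbitrarily small and zero risk thresholds (Theorem 2);
- exploration that is $\epsilon$-safe at every history (Theorem 3);
- exponential lower bounds showing that the hypotheses are needed (Theorem 4).

These are results on sample complexity. We do not claim computational efficiency.

## 2 Preliminaries

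### 2.1 Notation

Distributions are row vectors, and $\mathbf 1$ is the all-ones column. Absolute values and inequalities of matrices are entrywise, and a scalar bound applies to each entry. The norm $\|\cdot\|_\infty$ is a supremum over all points. Throughout, $\Lambda\ge1$ and $\epsilon,\delta,\eta,p\in(0,1]$.

### 2.2 Partially Observable Systems

Let $(\mathcal O,\nu)$ and $(\mathcal A,\nu_{\mathcal A})$ be standard Borel probability spaces of observations and actions. A *model* has at most $S$ latent states at each time $t=1,\dots,H$. It consists of an initial law $b$, transition matrices $T_t(a)$, and emission densities $\mathbb O_t(o\mid s)\le\Lambda$ with respect to $\nu$.

Let $D_t(o)$ be the diagonal matrix with entries $\mathbb O_t(o\mid s)$. The likelihood of a history $h_t=(o_1,a_1,\dots,a_{t-1},o_t)$ is
$$\mu(h_t)=b\,D_1(o_1)T_1(a_1)\cdots T_{t-1}(a_{t-1})D_t(o_t)\mathbf 1 .$$
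A history is *possible* if $\mu(h_t)>0$. Ratios of likelihoods define the conditional law of the future at every possible history. Policies may be randomized and may depend on the whole history. The true model is $M^*$, and its parameters carry a star.

To avoid boundary cases, we pad every model with times $t\le0$ and $t>H$. These have one state and emission density $1$. Thus $T_0=b$, $T_H=\mathbf 1$, and $\mu(h_t)=1$ for $t\le0$.

A *link* for a state $s$ at time $t$ is a function $\ell:\mathcal O\to[-\Lambda,\Lambda]$ such that
$$\int\ell(o)\,\mathbb O_t(o\mid s')\,\nu(do)=\mathbb 1\{s'=s\}\qquad\text{for all }s'.$$
We consider four conditions, whose constants are known to the learner.

- **(U) Undercompleteness.** Every state has a link.
- **(R) Reachability.** Every state at every time is reached with probability at least $\eta$ by some policy.
- **(G) Gap.** Every value of $b$, $T_t$ and $\mathbb O_t$ is either $0$ or at least $p$.
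- **(L) Local undercompleteness.** There are known measurable sets $\mathcal N_t(o)\subseteq\mathcal O$ with two properties. If $\mathbb O_t(o\mid s)=0$, then $\mathbb O_t(\cdot\mid s)$ vanishes on $\mathcal N_t(o)$. If $\mathbb O_t(o\mid s)>0$, then $s$ has a link that vanishes outside $\mathcal N_t(o)$.

**Remark.** Condition (L) implies (U). For a sensor without zeros they coincide, with $\mathcal N_t(o)=\mathcal O$. They also coincide when part of the state, such as an accident flag, is seen exactly and the rest is read through a sensor without zeros. In that case $\mathcal N_t(o)$ consists of the observations with the same visible part.

The zeros of the transitions are unknown and arbitrary. The four conditions imply neither identifiability nor mixing. For example, the state may combine a coordinate that never changes with one that is redrawn independently at every step.

### 2.3 Safe Reinforcement Learning

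Reward and risk signals are part of the observation. Let $r_j$ and $c_{i,j}$ be known functions of $(a_j,o_{j+1})$ with values in $[0,1]$. For a look-ahead $W$, put
$$V^\pi(h_t)=\mathbb E^\pi\Big[\sum_j r_j\,\Big|\,h_t\Big],\qquad C_i^\pi(h_t)=\mathbb E^\pi\Big[\sum_j c_{i,j}\,\Big|\,h_t\Big],$$
where $t\le j<\min(t+W,H)$. Fix thresholds $\bar C_i\in[0,H]$. Let $V^*(h)$ be the supremum of $V^\pi(h)$ subject to $C_i^\pi(h)\le\bar C_i$ for all $i$.

**Goal I** ([1, Eq. (11)], for the true values). At every possible history $h$ where the constraints are feasible, produce a plan $\hat\pi$ with
$$V^{\hat\pi}(h)\ge V^*(h)-\epsilon,\qquad C_i^{\hat\pi}(h)\le\bar C_i+\epsilon\quad\text{for all }i .$$

For the second goal the agent may also *stop*, which ends the episode with no further reward or risk. A policy is *$\epsilon$-safe* if $C_i^\pi(h)\le\bar C_i+\epsilon$ for all $i$ and all possible $h$. It is *safe* if it is $0$-safe. Let $J(\pi)$ be the expected total reward of an episode.

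**Goal II.** Produce an $\epsilon$-safe policy $\hat\pi$ with $J(\hat\pi)\ge J(\pi)-\epsilon$ for every safe $\pi$.

## 3 Kernel Mean Embedding of Windows

A *window* at time $t$ is a tuple $z=(o_t,a_t,o_{t+1},a_{t+1},o_{t+2})$. Suppose the state at time $t$ has law $q$ and both actions are drawn independently from $\nu_{\mathcal A}$. Then the window has density
$$f_t^{M,q}(z)=q\,D_t(o_t)T_t(a_t)D_{t+1}(o_{t+1})T_{t+1}(a_{t+1})D_{t+2}(o_{t+2})\mathbf 1 .$$

For the learning theorems we assume known reproducing kernel Hilbert spaces $\mathcal H_{\mathcal O}\subseteq L^2(\nu)$ and $\mathcal H_{\mathcal A}\subseteq L^2(\nu_{\mathcal A})$. They carry the $L^2$ inner products, contain the constants, and have kernels bounded by $d$ on the diagonal. The true emission densities lie in $\mathcal H_{\mathcal O}$, and the entries of $a\mapsto T^*_t(a)$ lie in $\mathcal H_{\mathcal A}$.

For finite spaces with uniform measures this is no restriction, and $d=\max(|\mathcal O|,|\mathcal A|)$. For the span of features of norm at most one with second moment at least $\gamma I$, as in [1], one can take $d=1/\gamma$.

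**Lemma 1 (Uniform estimation of a window).** *Let $k$ be the kernel of $\mathcal H_{\mathcal O}\otimes\mathcal H_{\mathcal A}\otimes\mathcal H_{\mathcal O}\otimes\mathcal H_{\mathcal A}\otimes\mathcal H_{\mathcal O}$. Given $N$ independent windows $z_j$ with density $f=f_t^{M^*,q}$, put $\hat f=N^{-1}\sum_jk(z_j,\cdot)$. With probability at least $1-\delta$,*
$$\|\hat f-f\|_\infty\le d^5\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt N .$$

*Proof.* The density $f$ lies in the tensor space, so $\mathbb E\,k(z,\cdot)=f$. Since $\|k(z,\cdot)\|\le d^{5/2}$, the expected Hilbert norm of $\hat f-f$ is at most $d^{5/2}/\sqrt N$. Apply McDiarmid's inequality with differences $2d^{5/2}/N$, and then use $\|\cdot\|_\infty\le d^{5/2}\|\cdot\|$. ∎

The kernel assumption is used only here. Any other uniform estimator of the window density could be substituted.

## 4 Exchange Operators Between Two Models

### 4.1 Operators

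Let $M^*$ and $M$ satisfy (U). We write $u$ for states of $M^*$ and $s$ for states of $M$; their numbers may differ. Fix links $\ell^*_{t,u}$ and $\ell_{t,s}$, equal to $1$ at padded times. Define
$$R_t(u,s)=\int\ell_{t,s}\,\mathbb O_t^*(\cdot\mid u)\,d\nu,\qquad R'_t(s,u)=\int\ell^*_{t,u}\,\mathbb O_t(\cdot\mid s)\,d\nu .$$
For a given sequence of observations and actions, put
$$A_t=D_t^*(o_t)T_t^*(a_t),\qquad B_t=D_t(o_t)T_t(a_t),\qquad X_t=A_tR_{t+1},\qquad Y_t=B_tR'_{t+1}.$$
The *exchange operator* $X_t$ takes one step from a state of $M^*$ to a state of $M$, and $Y_t$ takes one step from $M$ to $M^*$. Their entries are signed and bounded by $\Lambda^2$.

**Lemma 2 (Exchange relations).** *Suppose $\|f_t^{M^*,q}-f_t^{M,q'}\|_\infty\le\zeta$ for probability vectors $q\ge\eta$ and $q'$. Put $\kappa=2S\Lambda^8\zeta/\eta$. For all observations and actions:*

*(a) $|A_tA_{t+1}D^*_{t+2}\mathbf 1-X_tB_{t+1}D_{t+2}\mathbf 1|\le\kappa$.*

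*(b) $|A_tX_{t+1}-X_tB_{t+1}|\le\kappa$ and $|A_tA_{t+1}-X_tY_{t+1}|\le\kappa$.*

*(c) Suppose both models satisfy (L). If $(A_tA_{t+1})(u,u')=0$, then $|X_t(u,s)Y_{t+1}(s,u')|\le\kappa$ for each $s$.*

**Remark.** The alternating product $\cdots XYXY\cdots$ can be bracketed in two ways. One resembles the likelihood of $M^*$, and the other that of $M$. Additive errors alone make this useless, because a spurious entry of size $\kappa$ can dominate a rare trajectory. Part (c) is the extra ingredient. It says that a zero cannot arise by cancellation, so spurious entries can be removed term by term.

### 4.2 Certified Histories

Without (G) and (L), one can still recognize histories at which $M$ is reliable. Put
$$\gamma_r(h_j)=\mathbf 1^\top B_r\cdots B_{j-1}D_j\mathbf 1\quad(r\le j),\qquad \gamma_{j+1}(h_j)=1,$$
$$w(h_j)=2\Lambda\kappa\sum_{t=-1}^{j-1}\mu(h_{t-1})\,\gamma_{t+2}(h_j).$$
Given $\lambda$, a history is *certified* if $w\le\lambda\mu$ holds at it and at all its prefixes. This can be checked from $M$ alone.

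**Lemma 3 (Certified prediction).** *Let $n\le H$, $0<\lambda\le1/2$ and $0<\kappa\le\lambda^2/(2\Lambda SH^2)$. Suppose the hypothesis of Lemma 2 holds for $-1\le t\le n-2$.*

*(a) Every certified $h_j$ with $0\le j<n$ is possible in both models. For every action, their laws of $o_{j+1}$ given $h_j$ are within $\lambda$ in total variation. The empty history is certified.*

*(b) Under $M$ and any policy, an uncertified history occurs before time $n$ with probability at most $\lambda$.*

Both lemmas are proved in Appendix A.

## 5 Main Algorithm and Theorems

### 5.1 Error Bound and Sample Complexity

**Theorem 1 (Rigidity).** *Let $M^*$ and $M$ satisfy (L) and (G). Suppose that for each $-1\le t\le H$ there are probability vectors $q_t,q'_t\ge\eta$ with*
$$\|f_t^{M^*,q_t}-f_t^{M,q_t'}\|_\infty\le\frac{\epsilon\,\eta\,p^{12}}{128\,HS^3\Lambda^{14}} .$$
*Then every history $h$ satisfies*
$$e^{-\epsilon}\mu^*(h)\le\mu(h)\le e^{\epsilon}\mu^*(h).\tag{1}$$

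**Theorem 2 (Safety and optimality at every history).** *Let $M^*$ satisfy (L), (G) and (R). Using*
$$\mathrm{poly}(H,S,\Lambda,d,1/\eta,1/p)\cdot\epsilon^{-2}\log(2/\delta)$$
*episodes, one can find a model that satisfies (1) with probability at least $1-\delta$. On this event, at every possible history $h$ where the constraints are feasible, planning in the model gives*
$$V^{\hat\pi}(h)\ge e^{-5\epsilon}V^*(h),\qquad C_i^{\hat\pi}(h)\le e^{4\epsilon}\bar C_i\quad\text{for all }i .$$

Replacing $\epsilon$ by $\epsilon/(8H)$ gives Goal I. The same data serve all rewards, risks and thresholds. Every event, under every policy, has its probability estimated to relative accuracy, even if it is far too rare to occur in the data. In particular, the learned and true models have exactly the same almost surely safe policies. The factor $\epsilon^{-2}$ is already needed to estimate the bias of a coin.

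Theorem 2 does not constrain the training episodes. The next theorem does, and it needs neither (G) nor (L).

**Theorem 3 (Safe exploration).** *Suppose the agent may stop, $M^*$ satisfies (U), and (R) holds with safe policies. There is an algorithm that uses $\mathrm{poly}(H,S,\Lambda,d,1/\eta,1/\epsilon)\log(2/\delta)$ episodes such that, with probability at least $1-\delta$, every policy it executes is $\epsilon$-safe and its output achieves Goal II.*

**Theorem 4 (Lower bounds).** *Take one constraint, $W=1$ and $\bar C=\epsilon=1/20$. In each case below, success with probability $3/4$ requires $2^{\Omega(H)}$ episodes. The numbers of states, actions and observations, and the constants in the listed conditions, are absolute.*

*(a) Goal I under (L) and (R), without (G).*

*(b) Goal I under (U), (G) and (R), without (L).*

*(c) Goal I or Goal II under (L) and (G), without (R).*

Part (c) is notable because, in a fully observed system, Goal II needs no reachability: the agent stops in states it has rarely visited. A rarely visited *hidden* state cannot be recognized, and it can make any typical history dangerous.

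Theorems 1–3 are proved in Appendix B, and Theorem 4 in Appendix C.

### 5.2 Details of the Algorithm

Set
$$\eta_0=\frac{\eta}{4S},\qquad\lambda=\min\Big\{\frac{\epsilon}{8H^2},\frac{\eta}{16S\Lambda H}\Big\},\qquad\kappa=\frac{\lambda^2}{2\Lambda SH^2},\qquad\zeta=\frac{\kappa\eta_0}{2S\Lambda^8},$$
$$N=\big\lceil64\,d^{10}\zeta^{-2}\log(2(H+2)/\delta)\big\rceil .$$
A model $M$ *fits* an estimate $\hat f_t$ if $\|f_t^{M,q'}-\hat f_t\|_\infty\le\zeta/2$ for some probability vector $q'$.

Let $\Pi_n(M)$ be the set of policies that

- stop at every uncertified history, and at time $n$ at the latest;
- have risks at most $\bar C_i+H^2\lambda$, computed in $M$, at every certified history.

For $n=-1,0,\dots,H$, do the following. Steps 1 and 2 are skipped when $n\le1$, since no real action precedes time $n$.

1. Choose a model $M$ that satisfies (U) and fits $\hat f_t$ for all $t\le n-2$.
2. For $\pi\in\Pi_n(M)$, let $x^\pi(s)$ be the probability in $M$ of reaching time $n$ in state $s$. Choose at most $S$ policies $\pi_j\in\Pi_n(M)$ such that every $x^\pi$ is a combination of the $x^{\pi_j}$ with coefficients in $[-2,2]$.
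3. Run $\lceil32N/(\eta_0\epsilon^2)\rceil$ episodes. In each, follow a uniformly chosen $\pi_j$ before time $n$. At each real decision time among $n$ and $n+1$, play an action from $\nu_{\mathcal A}$ with probability $\epsilon/4$, and otherwise stop. Stop when the window is complete.
4. Form $\hat f_n$ from the complete windows, drawing padded coordinates from $\nu$ and $\nu_{\mathcal A}$.

The policies in step 2 exist by Cramer's rule: take a basis of the span whose absolute determinant is at least half the supremum [16].

Finally, choose $M$ satisfying (U) that fits all the estimates. Output a policy in $\Pi_H(M)$ whose total reward in $M$ is within $\epsilon/4$ of the supremum. This is the algorithm of Theorem 3. Appendix B.3 gives the changes for Theorem 2.

## 6 Conclusion

Guarantees at every history do not follow from the conditions that make a POMDP learnable on average. They also do not require identifying the latent states. Under reachability, a gap and local undercompleteness, three-step statistics determine all trajectory likelihoods to relative accuracy. With a stop action, safety at every history can be maintained during learning under weaker conditions.

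We have not optimized the polynomial exponents, and our latent state spaces are finite. The model-fitting step is nonconvex. Whether an estimate satisfying (1) can be computed in polynomial time remains open.

## References

[1] X. Cheng, B. Chen, L. Varga, Y. Hu. Safe reinforcement learning in tensor reproducing kernel Hilbert space. arXiv:2312.00727, 2023.

[2] C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.

[3] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[4] Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. STOC, 2023.

[5] W. Zhan, M. Uehara, W. Sun, J. D. Lee. PAC reinforcement learning for predictive state representations. ICLR, 2023.

[6] R. Huang, Y. Liang, J. Yang. Provably efficient UCB-type algorithms for learning predictive state representations. ICLR, 2024.

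[7] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. J. Comput. Syst. Sci., 2012.

[8] A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. COLT, 2012.

[9] Z. Guo, S. Doroudi, E. Brunskill. A PAC RL algorithm for episodic POMDPs. AISTATS, 2016.

[10] P. Daca, T. Henzinger, J. Křetínský, T. Petrov. Linear distances between Markov chains. CONCUR, 2016.

[11] S. Carr, N. Jansen, S. Junges, U. Topcu. Safe reinforcement learning via shielding under partial observability. AAAI, 2023.

[12] Q. H. Ho et al. Recursively-constrained partially observable Markov decision processes. UAI, 2024.

[13] V. Zaccaria, P. Jordan, T. Ni, G. A. Susto, M. Kamgarpour. Finite-time guarantees for constrained reinforcement learning under partial observability. arXiv:2610.21548, 2026.

[14] M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. NeurIPS, 2022.

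[15] B. Boots, G. Gordon, A. Gretton. Hilbert space embeddings of predictive state representations. UAI, 2013.

[16] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.

[17] N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. NeurIPS, 2022.

[18] R. F. Williams. Classification of subshifts of finite type. Ann. of Math., 1973.

## Appendix A: Properties of the Exchange Operators

### A.1 Proof of Lemma 2

Integrate the first observation of both window densities against $\ell^*_{t,u}/q(u)$. This gives a signed row vector $\xi$, depending only on $u$ and $a_t$, such that
$$\big|(T_t^*A_{t+1}D^*_{t+2}\mathbf 1)(u)-\xi B_{t+1}D_{t+2}\mathbf 1\big|\le\Lambda\zeta/\eta .\tag{2}$$
Now integrate $o_{t+2}$ against $1$ and $o_{t+1}$ against $\ell_{t+1,s}$. We obtain
$$|(T_t^*R_{t+1})(u,s)-\xi(s)|\le\Lambda^2\zeta/\eta .$$
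The entries of $B_{t+1}D_{t+2}\mathbf 1$ are at most $\Lambda^2$. Hence replacing $\xi$ in (2) by row $u$ of $T_t^*R_{t+1}$ raises the bound to at most $2S\Lambda^4\zeta/\eta$. Multiplying by $\mathbb O^*_t(o_t\mid u)$ proves (a), with the sharper bound $\kappa/\Lambda^3$.

Integrate this inequality over $o_{t+2}$ against $\ell_{t+2,s}$, and separately against $\ell^*_{t+2,u'}$. This proves the two inequalities in (b), with the bound $\kappa/\Lambda^2$.

For (c), we may assume $\mathbb O_{t+1}(o_{t+1}\mid s)>0$, since otherwise row $s$ of $Y_{t+1}$ is zero. With an arbitrary observation $o$ in place of $o_{t+1}$, the second inequality in (b) reads
$$\Big|\sum_vA_t(u,v)\,\mathbb O^*_{t+1}(o\mid v)\,T^*_{t+1}(v,u')-\sum_{s'}X_t(u,s')\,\mathbb O_{t+1}(o\mid s')\,(T_{t+1}R'_{t+2})(s',u')\Big|\le\frac{\kappa}{\Lambda^2}.$$
The first sum has nonnegative terms and vanishes at $o=o_{t+1}$. By (L) for $M^*$, it vanishes on all of $\mathcal N_{t+1}(o_{t+1})$. By (L) for $M$, the state $s$ has a link supported on this set. Integrating against that link gives
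$$|X_t(u,s)\,(T_{t+1}R'_{t+2})(s,u')|\le\kappa/\Lambda .$$
Multiply by $\mathbb O_{t+1}(o_{t+1}\mid s)\le\Lambda$. ∎

### A.2 Proof of Lemma 3

(a) Fix an extension $h_{j+1}$ of $h_j$. Let $\alpha_t=A_{-1}\cdots A_{t-1}$, with $\alpha_{-1}=1$. This vector is nonnegative and sums to $\mu^*(h_{t-1})$. For $-1\le t\le j-1$, put
$$g_t=\alpha_tX_tB_{t+1}\cdots B_jD_{j+1}\mathbf 1 .$$
Then $g_{-1}=\mu(h_{j+1})$. For $t\le j-2$,
$$g_{t+1}-g_t=\alpha_t(A_tX_{t+1}-X_tB_{t+1})B_{t+2}\cdots B_jD_{j+1}\mathbf 1 .$$
By Lemma 2(b) and $B_jD_{j+1}\mathbf 1\le\Lambda D_j\mathbf 1$, this is at most $\Lambda\kappa\,\mu^*(h_{t-1})\gamma_{t+2}(h_j)$ in absolute value. By Lemma 2(a), $|g_{j-1}-\mu^*(h_{j+1})|\le\kappa\,\mu^*(h_{j-2})$.

Suppose $h_j$ is certified and, inductively, that $0<\mu^*\le2\mu$ on its proper prefixes. Then $w(h_j)>0$, so $\mu(h_j)>0$. Summing the bounds above gives
$$|\mu^*(h_{j+1})-\mu(h_{j+1})|\le w(h_j)\le\lambda\mu(h_j).$$
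Integrating over $o_{j+1}$ gives $|\mu^*(h_j)-\mu(h_j)|\le\lambda\mu(h_j)$, which continues the induction. Together, these two inequalities bound the $L^1$ distance between the conditional densities by $2\lambda$. The empty history is certified because $w(h_0)=2\Lambda\kappa\le\lambda$.

(b) The product $\mu(h_{t-1})\gamma_{t+2}(h_j)$ is a sum of at most $S$ likelihoods of controlled processes. Each process follows $M$ through time $t-1$, emits two observations from $\nu$, and restarts $M$ from a fixed state. Under any policy, each has total mass at most one. By Markov's inequality,
$$\mathbb P^{M,\pi}\big(w(h_j)>\lambda\mu(h_j)\big)\le2\Lambda\kappa S(j+1)/\lambda .$$
The sum over $j<n$ is at most $2\Lambda\kappa SH^2/\lambda\le\lambda$. ∎

## Appendix B: Main Proofs

### B.1 Proof of Theorem 1

It suffices to treat histories of length $H$, since shorter ones follow by integration. Fix such a history. Let $\zeta$ be the bound in the theorem, and put
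$$\kappa=\frac{2S\Lambda^8\zeta}{\eta},\qquad g=\frac{p^4}{2S\Lambda^2},\qquad\theta=\frac{2S\Lambda^4\kappa}{g\,p^8}=\frac{\epsilon}{16H}.$$
Then $\kappa<g^2\le p^4/2$.

Lemma 2 holds at every integer $t$, because windows outside $-1\le t\le H$ have density $1$ in both models. It also holds with the models interchanged, which exchanges $A$ with $B$ and $X$ with $Y$. Every statement below therefore has an interchanged version.

**Step 1: large and kept entries.** Call an entry of $X_t$ or $Y_t$ *large* if its absolute value is at least $g$. Call it *kept* if its absolute value exceeds $\kappa/g$. Large entries are kept. We use two facts.

- **(F1)** If $(A_tA_{t+1})(u,u')>0$, there is an $s$ for which $X_t(u,s)$ and $Y_{t+1}(s,u')$ are both large.
- **(F2)** If $X_t(u,s)$ and $Y_{t+1}(s,u')$ are kept and one of them is large, then $(A_tA_{t+1})(u,u')>0$.

For (F1), the entry is at least $p^4$ by (G). By Lemma 2(b), some term of $(X_tY_{t+1})(u,u')$ is at least $p^4/(2S)$. Both of its factors are bounded by $\Lambda^2$, so both are large. For (F2), the product exceeds $\kappa$ in absolute value, so Lemma 2(c) applies.

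**Step 2: kept entries create no new paths.** Suppose that $(A_{t-2}A_{t-1})(u_0,u)>0$ and that $X_t(u,s)$ and $Y_{t+1}(s,u')$ are kept. We claim that
$$(A_{t-2}A_{t-1}A_tA_{t+1})(u_0,u')>0 .\tag{3}$$

1. By (F1), there is an $s_0$ with $X_{t-2}(u_0,s_0)$ and $Y_{t-1}(s_0,u)$ large.
2. The interchanged (F2), applied to $Y_{t-1}(s_0,u)$ and $X_t(u,s)$, gives $(B_{t-1}B_t)(s_0,s)>0$.
3. By the interchanged (F1), there is a $\bar u$ with $Y_{t-1}(s_0,\bar u)$ and $X_t(\bar u,s)$ large.
4. Two applications of (F2) give $(A_{t-2}A_{t-1})(u_0,\bar u)>0$ and $(A_tA_{t+1})(\bar u,u')>0$.

This proves (3).

**Step 3: additive error becomes relative error.** Obtain $\tilde X_t$ and $\tilde Y_t$ by setting to zero all entries that are not kept. Let
$$E_t=\tilde X_t\tilde Y_{t+1}-A_tA_{t+1}.$$
Each deleted term is at most $\Lambda^2\kappa/g$ in absolute value, so
$$|E_t|\le\kappa+S\Lambda^2\kappa/g\le2S\Lambda^2\kappa/g .$$
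The rows of $A_{t-2}A_{t-1}$ sum to at most $\Lambda^2$. Hence every entry of $A_{t-2}A_{t-1}|E_t|$ is at most $\theta p^8$.

If $E_t(u,u')\ne0$, then either $(A_tA_{t+1})(u,u')>0$, or $X_t(u,s)$ and $Y_{t+1}(s,u')$ are kept for some $s$. By (3), the matrix $A_{t-2}A_{t-1}|E_t|$ therefore vanishes wherever $A_{t-2}A_{t-1}A_tA_{t+1}$ does. The nonzero entries of the latter are at least $p^8$. Thus
$$A_{t-2}A_{t-1}|E_t|\le\theta\,A_{t-2}A_{t-1}A_tA_{t+1}.\tag{4}$$

**Step 4: two bracketings.** Consider the scalar
$$Z=\cdots\tilde X_{-1}\tilde Y_0\tilde X_1\tilde Y_2\cdots .$$
All factors with index $t\le-1$ or $t>H$ equal $1$.

For odd $t$, let $\tilde\alpha_t$ be the product of the factors with index less than $t$, and let $\alpha_t=\cdots A_{t-2}A_{t-1}$. Multiplying (4) on the left by $\alpha_{t-2}\ge0$ gives $\alpha_t|E_t|\le\theta\alpha_{t+2}$. So if $|\tilde\alpha_t-\alpha_t|\le\rho\,\alpha_t$, then
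$$|\tilde\alpha_{t+2}-\alpha_{t+2}|\le\rho\,\alpha_{t+2}+(1+\rho)\,\alpha_t|E_t|\le\big((1+\rho)(1+\theta)-1\big)\alpha_{t+2}.$$
At most $2H$ of the matrices $E_t$ with $t$ odd are nonzero. Therefore
$$|Z-\mu^*(h)|\le\big((1+\theta)^{2H}-1\big)\mu^*(h)\le\tfrac\epsilon4\,\mu^*(h).$$
Now bracket the same product into the pairs $\tilde Y_t\tilde X_{t+1}$ with $t$ even. The interchanged argument gives $|Z-\mu(h)|\le\frac\epsilon4\mu(h)$. Since $(1+\epsilon/4)/(1-\epsilon/4)\le e^\epsilon$, the two bounds prove (1), including when a likelihood is zero. ∎

### B.2 Proof of Theorem 3

We prove by induction that round $n$ executes only $\epsilon$-safe policies and ends with
$$\|\hat f_n-f_n^{M^*,q_n}\|_\infty\le\zeta/2\quad\text{for a probability vector }q_n\ge\eta_0 .\tag{5}$$
Each round will fail with conditional probability at most $\delta/(H+2)$.

Assume (5) for the earlier rounds, and first let $n\ge2$. The true model fits the estimates, so step 1 finds a model $M$. Lemma 3 applies to it, with $\eta_0$ in place of $\eta$.

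**Comparison of the models.** Consider a policy that stops at uncertified histories and by time $n$. Start it from the beginning of the episode or from any certified history. By Lemma 3(a), its runs in the two models can be coupled to agree except with probability $H\lambda$. Its values and risks in the two models thus differ by at most $H^2\lambda$. This has two consequences.

- Every policy in $\Pi_n(M)$ is $2H^2\lambda$-safe.
- Let $\pi$ be safe, and let $\pi'$ be $\pi$ modified to stop at uncertified histories and at time $n$. Stopping cannot increase risk, so $\pi'\in\Pi_n(M)$. By Lemma 3(b) and the coupling, $\pi'$ departs from $\pi$ before time $n$ with true probability at most $2H\lambda$.

**Safety.** The two probing actions add at most $\epsilon/2$ to any conditional risk. Every executed policy is therefore $(2H^2\lambda+\epsilon/2)$-safe, and hence $\epsilon$-safe. For $n\le1$, only the probes contribute.

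**Coverage.** Fix a true state $u$ at time $n$, and let $P^\pi(u)$ be the true probability of reaching it. This equals the true mean of $\ell^*_{n,u}(o_n)$, counted as zero if the run stops earlier. For $\pi\in\Pi_n(M)$, the coupling gives
$$|P^\pi(u)-(x^\pi R'_n)(u)|\le2\Lambda H\lambda .$$
Take a safe $\pi$ with $P^\pi(u)\ge\eta$, and expand $x^{\pi'}$ as in step 2. Then
$$\eta-2H\lambda\le P^{\pi'}(u)\le2\Lambda H\lambda+2\sum_j\big(P^{\pi_j}(u)+2\Lambda H\lambda\big).$$
Since $8S\Lambda H\lambda\le\eta/2$, it follows that $\sum_jP^{\pi_j}(u)\ge\eta/4$. A uniformly chosen $\pi_j$ thus reaches $u$ with probability at least $\eta_0$. For $n\le1$ the same bound follows directly from (R) or from the padding.

**Estimation.** The probing coins are independent of the system. The complete windows are therefore independent with density $f_n^{M^*,q_n}$, where $q_n\ge\eta_0$ is the state law given that time $n$ is reached. Each episode completes its window with probability at least $\eta_0\epsilon^2/16$. By a Chernoff bound, at least $N$ windows are complete except with probability $e^{-N/4}$. Lemma 1 and the choice of $N$ now give (5) with the stated failure probability.

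**Optimality.** Apply the comparison to the final model with $n=H$. The output is $2H^2\lambda$-safe. For any safe $\pi$ we have $J(\pi')\ge J(\pi)-2H^2\lambda$. Passing to $M$ and back costs another $2H^2\lambda$, so
$$J(\hat\pi)\ge J(\pi)-4H^2\lambda-\epsilon/4\ge J(\pi)-\epsilon .$$
The total number of episodes is $(H+2)\lceil32N/(\eta_0\epsilon^2)\rceil$, which has the stated form. ∎

### B.3 Proof of Theorem 2

Run the algorithm with no risk constraints and with its accuracy parameter set to $1$. Here stopping simply means discarding the rest of the episode. Decrease $\zeta$, if necessary, to $\epsilon\eta_0p^{12}/(128HS^3\Lambda^{14})$, and recompute $N$. The number of episodes then has the stated form. By B.2, with probability at least $1-\delta$, (5) holds for every $n$.

Choose a model $M$ that satisfies (L) and (G) and fits every $\hat f_t$ with some $q'_t\ge\eta_0$. One exists because $M^*$ qualifies. Theorem 1, with $\eta_0$ in place of $\eta$, gives (1).

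By (1), the two models have the same possible histories. Given any such history, the likelihoods of every continuation agree within a factor $e^{\pm2\epsilon}$. The action probabilities of a policy are the same in both models. Hence all conditional expectations of nonnegative functions also agree within $e^{\pm2\epsilon}$.

At $h$, solve the constrained problem in $M$ with thresholds $e^{2\epsilon}\bar C_i$, to within a factor $e^{-\epsilon}$ of its supremum. Every plan feasible in $M^*$ is feasible for this problem. The chosen plan therefore has true risks at most $e^{4\epsilon}\bar C_i$ and true value at least $e^{-5\epsilon}V^*(h)$. ∎

## Appendix C: Proof of Theorem 4

All three constructions end in the same way. At time $H-1$ the agent chooses *go* or *pass*. Going earns reward $1$ and may cause an accident, while passing earns nothing and causes none. The state at time $H$ records whether an accident occurred and is observed exactly. An accident costs $1$. There are no other rewards or risks, and the reference measures are uniform.

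For (a) and (b) we give two models and a history at time $H-1$ that is possible in both. The models have two properties.

- Under every policy, their episode laws are within $2^{-k}$ in total variation.
- At the given history, the risk of going is $0$ in the first model and at least $1/5$ in the second.

Goal I requires going there with probability at least $19/20$ in the first model and at most $1/2$ in the second. A successful learner thus distinguishes the models with advantage $1/2$, which takes at least $2^{k-1}$ episodes.

### C.1 Without the gap

Let $H=k+2$. The state at time $1$ is $0$. At times $2,\dots,k+1$ the state is a bit. Every reading before time $H$ reports the bit incorrectly with probability $1/4$.

The action *shuffle* makes the next bit uniform. The action *keep* preserves the bit, except that at time $1$ it changes it to $1$ with probability $\xi$. Going causes an accident exactly when the bit is $1$. Conditions (L) and (R) hold with absolute constants.

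Take $\xi=0$ and $\xi=2^{-k}$. The episode laws are within $2^{-k}$. Consider a history that always keeps and whose last $k$ readings are $1$. The posterior odds of bit $1$ are $0$ in the first model and at least $(3/2)^k$ in the second.

### C.2 Without local undercompleteness

We hide a tiny initial probability in a time-dependent change of basis. Let $H=k+1$. There are five observations: a blank $\circ$ and the pairs $ij\in\{0,1\}^2$. Let $U$ be the $2\times2$ all-ones matrix and $U_{ij}$ the matrix units. Put
$$F^\circ=\mathrm{diag}(\tfrac14,\tfrac12),\qquad F^{ij}=\tfrac1{10}\,\mathrm{diag}(\tfrac34,\tfrac12)\,(U+U_{ij}).$$
The sum of these five matrices is stochastic. For $1\le t\le k+1$, let
$$G_t=\begin{pmatrix}1-c_t&c_t\\0&1\end{pmatrix}.$$
In the first model $c_t=0$. In the second, $c_t/(1-c_t)=2^{t-k-3}$, so $c_{k+1}=1/5$. For $t\le k$ define
$$F_t^o=G_tF^oG_{t+1}^{-1},\qquad K_t=\sum_oF_t^o .$$

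Right multiplication by $G_{t+1}^{-1}$ acts on rows by
$$(y_0,y_1)\mapsto\Big(\frac{y_0}{1-c_{t+1}},\ y_1-\frac{c_{t+1}}{1-c_{t+1}}\,y_0\Big).$$
Because the odds double at each step, $F_t^\circ$ is diagonal, with diagonal entries at least $1/4$. The entries in each row of $G_tF^{ij}$ are at least $1/20$ and within a factor $2$ of each other. Since the odds are at most $1/4$, all entries of $F_t^{ij}$ are at least $1/40$. Since $G_t\mathbf 1=\mathbf 1$, the matrix $K_t$ is stochastic.

Let $v_1=0,v_2,\dots,v_{k+1}$ be a Markov chain with transitions $K_t$. The latent state at time $t\le k$ is $(v_t,v_{t+1})$. It emits $o$ with probability $F_t^o(v_t,v_{t+1})/K_t(v_t,v_{t+1})$. Going causes an accident with probability $c_{k+1}$ if $v_{k+1}=0$, and with probability $1$ otherwise. Earlier actions have no effect.

The bounds above give (G) and (R). The four matrices $F_t^{ij}$ form a basis of the $2\times2$ matrices for every $(c_t,c_{t+1})\in[0,1/5]^2$. By compactness, (U) holds with an absolute constant.

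If the agent goes, the probability of $o_1,\dots,o_k$ followed by an accident telescopes to
$$(1-c_1,\ c_1)\,F^{o_1}\cdots F^{o_k}\,(0,1)^\top .$$
The same formula with $\mathbf 1$ in place of $(0,1)^\top$ gives the probability of the observations. The two models thus differ observably only in this initial vector, and their episode laws are within $2^{-k}$. After $k$ blanks, $v_{k+1}=0$ in both models. The risks of going are then $0$ and $1/5$.

### C.3 Without reachability

Let $H=3k+1$ with $k\ge6$. The hidden state is a bit, initially uniform. State $0$ is absorbing, and state $1$ moves to $0$ with probability $1/2$ at each step. Going causes an accident exactly in state $1$, and earlier actions have no effect.

There are nine observations. State $0$ emits uniformly. At time $t$, state $1$ emits a symbol $x_t$ with probability $5/9$ and each other symbol with probability $1/18$. The symbols $x_1,\dots,x_k$ are fixed, and the string $x=(x_{k+1},\dots,x_{3k})$ indexes the model $M_x$. Conditions (L) and (G) hold with absolute constants.

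State $1$ has probability $2^{-t}$ at time $t$. Episodes of any two models can therefore be coupled to agree except with probability $2^{-k-1}$. The policy that goes whenever the risk is at most $1/20$ is safe and earns at least $1-20\cdot8^{-k}$.

Let $\omega_t$ be the posterior odds of state $0$ against state $1$. Then $\omega_0=0$ and
$$\omega_t=(2\omega_{t-1}+1)/L_t,$$
where $L_t=5$ if $o_t=x_t$ and $L_t=1/2$ otherwise. Thus $\omega_k\le4^k$. If the last $2k$ observations equal $x$, then
$$\omega_{3k}\le\tfrac13+(2/5)^{2k}4^k<1 .$$
So in $M_x$, the risk of going exceeds $1/2$ at every history ending in $x$.

For a policy, let $\varphi(y)$ be its probability of continuing to the end and going when the last $2k$ observations are $y$. Here we average over the law of the first $k$ observations, which is common to all models. Suppose the policy achieves Goal II in $M_x$.

- Safety gives $\varphi(x)\le1/5$.
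- Near-optimality gives $\varphi$ a mean of at least $9/10$ over uniform $y$. Indeed, up to $2^{-k-1}$ in total variation, the last $2k$ observations are uniform and independent of the first $k$.

A function with values in $[0,1]$ and mean at least $9/10$ is at most $1/5$ on at most one eighth of its domain. Any fixed policy therefore succeeds in at most one eighth of the models. By the coupling, a learner using $n$ episodes has average success probability at most $1/8+n2^{-k-1}$. Success with probability $3/4$ requires $n\ge2^k$.

In these models, plans achieving Goal I at all histories of length $H-1$ form a policy achieving Goal II. The same bound therefore holds for Goal I. ∎
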